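# Memoryless consensus beyond max and min: limits of continuous algorithms and the power of sliding modes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how far max and min consensus extend in networks of scalar agents running time-invariant, memoryless algorithms. If a continuous algorithm reaches agreement on the same continuous consensus function under $n$ linearly independent vectors of agent gains, then that function is a generalized median. We characterize the digraphs over which each generalized median can be reached by a continuous algorithm without overshoot. For the $k$th largest value, $1<k<n$, no assumption on gains or overshoot is needed: a continuous algorithm exists iff the digraph is strongly $\max\{k,n-k+1\}$-robust. An undirected network must then have three agents adjacent to all others. Finally, we prove that discontinuous algorithms, with Filippov solutions, are strictly more powerful. They reach the median in finite time over undirected networks in which every agent is blind to a sixth of the agents. No algorithm allows this fraction to reach one half.

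*Key words:* Network consensus; order statistics; impossibility results; sliding modes; robust graphs.

## 1 Introduction

An agent that stores a single number overwrites its datum as soon as it moves. A network of such agents can agree on a function of the data only if its motion preserves that function, even though no agent may be able to evaluate it.

Cortés [6] posed this problem for general continuous functions and proposed two kinds of algorithms. The first covers smooth functions such as power means, and needs exactly balanced weights. The second, for the maximum and the minimum, is discontinuous and is stated for arbitrary weights on any strongly connected digraph. We ask which other functions can be reached without calibration, over which networks, and whether discontinuity ever helps.

*Literature review.* The model and the preservation principle come from [3,6]. Median consensus is possible over sparse graphs when agents keep their initial values or have extra registers [9,13]. Function computation by anonymous automata is studied in [10]. Memoryless ordinal dynamics appear in [7,11], where the questions are convergence and the law of a random limit. None of these works gives conditions for reaching a prescribed order statistic in the model of [6].

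Generalized medians, also called Sugeno integrals, are known from strategy-proof voting [4,14] and lattice theory [12]. Strong robustness was introduced in [19] for fault-tolerant broadcast. In centralized stabilization of control-affine systems, discontinuous feedback with Filippov solutions offers essentially nothing over continuous feedback [5,16]. In consensus, it can make agents that already agree drift together [18]. We use this drift to compute.

*Statement of contributions.* For continuous algorithms, we show that only generalized medians tolerate $n$ independent gain vectors (cf. Theorem 2). In particular, no continuous redesign frees the power mean algorithms of [6] from calibration. Assuming also no overshoot, we determine all feasible pairs of a function and a digraph (cf. Theorem 8). Only a leader's value, clipped to a fixed interval and then to the range of the data, is feasible on every strongly connected digraph (cf. Corollary 9). For order statistics we obtain the exact graph condition without either assumption (cf. Theorem 10 and Corollary 11).

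For discontinuous algorithms, we reach order statistics over graphs where every continuous algorithm fails (cf. Theorem 12). The number of agents hidden from each agent is optimal up to rounding and a factor of four (cf. Corollary 13). We know of no earlier separation between these two classes of consensus algorithms.

*Organization.* Sections 2 and 3 set up the problem. Section 4 proves necessary conditions, Section 5 constructs algorithms, and Section 6 concludes.

*Notation.* Let $n\ge2$, $V=\{1,\dots,n\}$, $P=(p_1,\dots,p_n)$ and $\mathbf 1=(1,\dots,1)$. The coordinate vectors are $e_1,\dots,e_n$. We write $S+i=S\cup\{i\}$, $x_+=\max\{x,0\}$, and $\operatorname{med}$ for the median of three extended reals.

## 2 Preliminary developments

### 2.1 Digraphs

Let $\mathcal G$ be a digraph on $V$. Agent $i$ *sees* its out-neighbors $\mathcal N(i)\subset V\setminus\{i\}$, and is a *hub* if it sees all other agents. A map $u:\mathbb R^n\to\mathbb R^n$ is *out-distributed* if $u_i$ depends only on $p_i$ and $(p_j)_{j\in\mathcal N(i)}$. Agents may tell their neighbors apart, as they must in order to apply edge weights.

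The digraph is *strongly $r$-robust* [19] if, for every nonempty $S\subsetneq V$, some $i\notin S$ sees at least $\min\{r,|S|\}$ members of $S$. For $r<n$, it suffices to check the sets with $|S|\ge r$, since a smaller set can be enlarged to size $r$.

### 2.2 Generalized medians

Let $\mu:2^V\to[-\infty,\infty]$ be nondecreasing, with $\mu(\emptyset)=-\infty$ and $\mu(V)=\infty$. The associated *generalized median* is
$$\chi_\mu(P)=\max_{S\subset V}\ \min\Big\{\mu(S),\ \min_{i\in S}p_i\Big\}.$$
It is 1-Lipschitz in the sup norm and lies between $\min P$ and $\max P$. For every real $c$,
$$\chi_\mu(P)>c\iff\mu(\{i\mid p_i>c\})>c,\qquad \chi_\mu(P)\ge c\iff\mu(\{i\mid p_i\ge c\})\ge c.\tag{1}$$
A real number is *regular* if it is not a value of $\mu$. The reflection $\chi^*(P)=-\chi(-P)$ of $\chi=\chi_\mu$ is the generalized median of $\mu^*(S)=-\mu(V\setminus S)$.

The $k$th largest coordinate $\chi_{(k)}$ corresponds to $\mu(S)=\infty$ for $|S|\ge k$ and $\mu(S)=-\infty$ otherwise. Its reflection is $\chi_{(n-k+1)}$. For $1<k<n$, we set
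$$r=\max\{k,n-k+1\},\qquad \kappa=n-r=\min\{k-1,n-k\}.\tag{2}$$
Note that $n\ge2\kappa+1$.

### 2.3 Filippov solutions

An *algorithm* is a measurable, essentially locally bounded map $u:\mathbb R^n\to\mathbb R^n$. Its Filippov map $K[u]$ is upper semicontinuous, with nonempty compact convex values. The set $K[u](P)$ lies in the convex hull of the limits of $u(P')$ as $P'\to P$. We use the following standard facts [2,8].

**(F1)** An upper semicontinuous inclusion with nonempty compact convex values has a solution from every point.

**(F2)** The $i$th projection of $K[u](P)$ is the interval $K[u_i](P)$. For out-distributed $u$, it depends only on $p_i$ and $(p_j)_{j\in\mathcal N(i)}$.

**(F3)** (Nagumo) Let $X$ be a continuous vector field and $M$ a closed set. Suppose that, for each $P\in M$, $P+hX(P)\in M$ for all small $h>0$. Then from each point of $M$ there is a maximal solution of $\dot P=X(P)$ that stays in $M$.

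**(F4)** Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree.

## 3 Problem statement

A *consensus function* is a continuous $\chi:\mathbb R^n\to\mathbb R$ with $\chi(p\mathbf 1)=p$ for all $p$. Functions on $\mathbb R^n_{>0}$ are covered by taking logarithms. An algorithm *achieves $\chi$-consensus* if every maximal solution of $\dot P\in K[u](P)$ exists for all $t\ge0$ and tends to $\chi(P(0))\mathbf 1$. Then $\chi$ is constant along all solutions [6, Lemma 6].

To model uncalibrated actuators or clocks, consider
$$\dot P\in\operatorname{diag}(g)\,K[u](P),\qquad g\in\mathbb R^n_{>0}.\tag{3}$$
In the smooth designs of [6], the gain $g_i$ has the effect of rescaling row $i$ of the adjacency matrix. We distinguish three properties.

**(P.1)** $u$ is *gain-tolerant* for $\chi$ if $\operatorname{diag}(g)u$ achieves $\chi$-consensus for $n$ linearly independent constant vectors $g\in\mathbb R^n_{>0}$. These may be arbitrarily close to $\mathbf 1$.

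**(P.2)** A continuous $u$ has *no overshoot* if $u_i(P)\ge0$ when $p_i=\min P$, and $u_i(P)\le0$ when $p_i=\max P$.

**(P.3)** $u$ *robustly achieves* $\chi$-consensus if the following holds for all $0<a\le b$ and all measurable $g:\mathbb R_{\ge0}\to[a,b]^n$. Every solution of (3) stays in $[\min P(0),\max P(0)]^n$ and equals $\chi(P(0))\mathbf 1$ from some finite time on.

Property (P.3) implies (P.1) and, for continuous $u$, also (P.2).

**Remark 1 (Drift)** The max algorithm (13a) of [6] does not stop at the maximum, contrary to [6, Proposition 17]. For two mutually connected agents, its Filippov set on the diagonal is the segment from $(1,0)$ to $(0,1)$. After meeting, the agents therefore rise forever at speed $1/2$. Drift of this kind was identified in [18]. Theorem 8 supplies the replacement $u_i=\max_{j\in\mathcal N(i)}\sqrt{(p_j-p_i)_+}$. •

## 4 Necessary conditions for χ-consensus

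### 4.1 Conditions on the function

The first result holds even when every agent sees the whole state.

**Theorem 2 (Gain tolerance forces a generalized median)** *If a continuous algorithm is gain-tolerant for a consensus function $\chi$, then $\chi$ is a generalized median.*

**PROOF.** Let $g^1,\dots,g^n$ be the gains and $X_m=\operatorname{diag}(g^m)u$. By rescaling and reversing time, $\chi$ is constant along all solutions of $\lambda X_m$, for every real $\lambda$.

*Step 1: $\chi$ does not depend on $p_i$ on any open box where $u_i\ne0$.* Write $e_i=\sum_m\lambda_mg^m$. Starting at $P$, follow the fields $n\lambda_1X_1,\dots,n\lambda_nX_n$ cyclically, each for time $h$. On a short time interval independent of $h$, these curves are equi-Lipschitz and lie in the level set of $\chi$ through $P$. As $h\to0$, a subsequence converges uniformly. Since the fields are continuous, the limit is a solution of $\sum_m\lambda_mX_m=u_ie_i$, and it lies in the same level set.

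The same argument applies to $-u_ie_i$. If $u_i(P)\ne0$, the two limits cover a neighborhood of $P$ in the line $P+\mathbb Re_i$. This proves the claim.

*Step 2: $\chi$ does not depend on $p_i$ near any $P$ with $\chi(P)\neq p_i$.* Let $E_i$ be the complement of the union of all open boxes on which $\chi$ does not depend on $p_i$. It is closed, and $u_i=0$ on $E_i$ by Step 1.

Take $P\in E_i$. By Step 1, on a box around $P$ the function $\chi$ depends on no coordinate $p_j$ with $u_j(P)\ne0$. Thus $\chi(P'+hX_1(P))=\chi(P')$ for $P'$ near $P$ and $h$ small, and so $P+hX_1(P)\in E_i$. By (F3), some solution of $X_1$ from $P$ stays in $E_i$. Its $i$th coordinate is constant and tends to $\chi(P)$. Hence $\chi(P)=p_i$ on $E_i$.

*Step 3: representation.* This step is essentially known [4,12,14], and is included for completeness. Let $f$ be $\chi$ as a function of one coordinate, with the others fixed. If $f(x_0)=a>x_0$, Step 2 shows that $\{x<a\mid f(x)=a\}$ is open and closed in $(-\infty,a)$. So $f=a$ on $(-\infty,a]$. Likewise, $f(x_0)=b<x_0$ gives $f=b$ on $[b,\infty)$. It follows that $f(x)=\operatorname{med}(a,x,b)$ for some extended reals $a\le b$.

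Consequently, $\chi$ is nondecreasing. Changing one coordinate at a time, we also see that whether $\chi(P)>c$ depends only on $c$ and $\{i\mid p_i>c\}$. Let $P_{S,L}$ equal $L$ on $S$ and $-L$ elsewhere. Whether $\chi(P_{S,L})>c$ is the same for all $L>|c|$, so $\mu(S)=\lim_{L\to\infty}\chi(P_{S,L})$ exists in $[-\infty,\infty]$. This $\mu$ meets the requirements of Section 2.2. By (1), $\chi(P)>c$ iff $\chi_\mu(P)>c$ for every regular $c$. Therefore $\chi=\chi_\mu$. •

A weighted power mean with finite exponent is strictly increasing in each variable, so it is not a generalized median.

**Remark 3 (Continuity of $u$ is needed)** Let $u=(0,-1)$ if $p_2>p_1+1$, and $u=(p_2-p_1,0)$ otherwise. Solutions cross the switching line without sliding. For all gains, they reach consensus on $\min\{p_1+1,p_2\}$, which is not a generalized median. •

### 4.2 Conditions on the digraph

Fix $\chi=\chi_\mu$. For $R\subset V\setminus\{i\}$, let
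$$J_i(R)=[\mu(R),\mu(R+i)]\cap\mathbb R\quad\text{if }\mu(R)<\mu(R+i),$$
and $J_i(R)=\emptyset$ otherwise. Agent $i$ is *blocked* at $P$ if $p_i\in J_i(R)$ for some $R$ that contains every $j\in\mathcal N(i)$ with $p_j>p_i$, and no $j\in\mathcal N(i)$ with $p_j<p_i$. Informally, it cannot rule out that it carries the answer. For $\chi_{(k)}$, an agent is blocked iff it sees at most $k-1$ strictly larger values and at most $n-k$ strictly smaller values.

**Lemma 4 (Blocked agents can stand still)** *Let $u$ be out-distributed and achieve $\chi_\mu$-consensus.*

*(i) If $i$ is blocked at $P$, then $0\in K[u_i](P)$.*

*(ii) If $i$ is blocked throughout an open set $U$, then from every point there is a solution with $\dot p_i=0$ at almost all times when $P\in U$.*

**PROOF.** Let $R$ witness that $i$ is blocked at $P$. Let $D$ be the open set of states in which $p_i$ is interior to $J_i(R)$, the members of $R$ are strictly above $i$, and all other agents are strictly below. By (1), $\chi=p_i$ on $D$.

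If $K[u_i]$ omitted $0$ at a point of $D$, upper semicontinuity would make $\chi$ strictly monotone on a short solution from that point. So $0\in K[u_i]$ on $D$, and hence on $\overline D$. Since $P$ agrees on $\mathcal N(i)+i$ with a point of $\overline D$, (F2) gives (i).

For (ii), replace $K[u](P)$ by $K[u](P)\cap\{v\mid v_i=0\}$ for $P\in U$. The new map is locally bounded and has closed graph and nonempty compact convex values. Apply (F1). •

For $A\subset V\setminus\{i\}$, define the closed set
$$Z_i(A)=\bigcup_{A\subset R\subset V\setminus\{i\}}J_i(R).$$
We call $\mathcal G$ *adapted* to $\chi_\mu$ if the following condition holds for both $\mu$ and $\mu^*$.

**(G)** For every $S\subsetneq V$ and real $s<\mu(S)$, some $i\notin S$ satisfies $S\cap\mathcal N(i)\neq\emptyset$ and $s\notin Z_i(S\cap\mathcal N(i))$.

The complete graph is always adapted, since $Z_i(S)\subset[\mu(S),\infty)$.

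**Proposition 5 (Adaptedness is necessary)** *If a continuous out-distributed algorithm with no overshoot achieves $\chi_\mu$-consensus, then $\mathcal G$ is adapted to $\chi_\mu$.*

**PROOF.** By reflection, it suffices to treat $\mu$. Suppose (G) fails for $S$ and $s$, and let
$$M=\{P\mid p_i=s\text{ for }i\notin S,\ \ p_i\ge s\text{ for }i\in S\}.$$
Take $P\in M$ and $i\notin S$. If $i$ sees no member of $S$, then $u_i(P)=u_i(s\mathbf 1)=0$ by (P.2). Otherwise $i$ is blocked, and $u_i(P)=0$ by Lemma 4. For $i\in S$ with $p_i=s$, (P.2) gives $u_i(P)\ge0$.

Thus (F3) applies to $M$. Starting with $p_i=s+1$ on $S$, we obtain a solution along which $\chi_\mu>s$ while some agent remains at $s$, a contradiction. •

The next bound covers discontinuous algorithms as well.

**Proposition 6 (Degree bound)** *Let $1<k<n$. If an out-distributed algorithm achieves $\chi_{(k)}$-consensus, then every agent sees at least $r$ others, that is, all but at most $\kappa-1$.*

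**PROOF.** By reflection, assume $k=r$. If $|\mathcal N(i)|<k$, then $i$ is blocked on the open set $\{P\mid p_i<\chi_{(k)}(P)\}$. Start with $p_i=0$ and all other states equal to $1$. By Lemma 4(ii), some solution has $p_i\equiv0$, although $\chi_{(k)}\equiv1$. •

## 5 Distributed algorithms for χ-consensus

All our designs rest on one lemma. As in [17], a fractional power provides finite-time convergence. An *ascent law* for $\chi=\chi_\mu$ is a measurable out-distributed map $\alpha:\mathbb R^n\to\mathbb R^n_{\ge0}$ such that, for some $\delta>0$ and all $P$:

**(A1)** $\alpha_i(P)\le\sqrt{\max P-p_i}$ for all $i$.

**(A2)** If $\min P\le s<s'\le\chi(P)$ and no coordinate lies in $(s,s')$, then
$$\sum_{i:\,p_i\le s}\alpha_i(P)\ge\sqrt{\min\{\delta,s'-s\}}-\sqrt{s-\min P}.$$

**(A3)** If $\chi(P)$ is regular, then some $i$ with $p_i=\chi(P)$ satisfies $\alpha_i(P')\to0$ as $P'\to P$.

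Condition (A3) restrains only one of the agents that hold the answer. This leaves room for discontinuous designs.

**Lemma 7 (Design principle)** *If $\alpha$ and $\beta$ are ascent laws for $\chi$ and $\chi^*$, then $u(P)=\alpha(P)-\beta(-P)$ robustly achieves $\chi$-consensus.*

**PROOF.** Let $v\in K[u](P)$. By (A1) for $\beta$,
$$v_i\ge-\sqrt{p_i-\min P}.\tag{4}$$
Take $s,s'$ as in (A2) and put $w=\sqrt{s-\min P}$. At points within $\eta$ of $P$, apply (A2) to the interval $(s+\eta,s'-\eta)$. Letting $\eta\to0$ and taking convex combinations gives
$$\sum_{i:\,p_i\le s}(v_i+w)\ge\sqrt{\min\{\delta,s'-s\}}-w.\tag{5}$$
Each summand is nonnegative by (4).

Consider a solution of (3) with gains in $[a,b]$. By (4) and (F4), $\min P$ is nondecreasing. By reflection, $\max P$ is nonincreasing. We may assume that the initial range $\Delta$ is positive.

Next we show that $\chi$ is preserved. By (F4), $\frac{d}{dt}\chi(P)=0$ at almost all times when $\chi(P)$ is one of the finitely many values of $\mu$. At almost all other times, $\dot p_i=\frac d{dt}\chi(P)$ for every $i$ with $p_i=\chi(P)$. One such agent has $\dot p_i\le0$, by (A3) for $\alpha$, and one has $\dot p_i\ge0$, by (A3) for $\beta$. Hence $\chi(P(t))$ is a constant $c$.

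Let $y_1\le\dots\le y_n=c$ be the sorted numbers $\min\{p_i,c\}$. For $\ell<n$, put $\gamma_\ell=y_{\ell+1}-y_\ell$ and $Y_\ell=y_1+\dots+y_\ell$. With $\theta=\min\{1,\sqrt{\delta/\Delta}\}$, almost everywhere
$$\dot Y_\ell\ \ge\ a\sqrt{\min\{\delta,\gamma_\ell\}}-nb\sqrt{y_\ell-y_1}\ \ge\ a\theta\sqrt{\gamma_\ell}-nb\sum_{j<\ell}\sqrt{\gamma_j}.$$
The first inequality follows from (5) if $\gamma_\ell>0$, and from (4) and (F4) if $\gamma_\ell=0$.

Set $\varepsilon=a\theta/(4nb)$ and $\Phi=\sum_{\ell<n}\varepsilon^\ell(\ell c-Y_\ell)$. Then $\varepsilon(c-y_1)\le\Phi\le n(c-y_1)$, and
$$-\dot\Phi\ \ge\ (a\theta-2nb\varepsilon)\sum_{\ell<n}\varepsilon^\ell\sqrt{\gamma_\ell}\ \ge\ \tfrac12a\theta\varepsilon^n\sqrt{\Phi/n}.$$
So $\Phi$ vanishes from some finite time on, and then $\min P=c$. By reflection, the same holds for $\max P$. •

### 5.1 Continuous algorithms for generalized medians

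**Theorem 8 (Necessary and sufficient conditions)** *For a consensus function $\chi$ and a digraph $\mathcal G$, the following are equivalent:*

*(i) some continuous out-distributed algorithm robustly achieves $\chi$-consensus;*

*(ii) some continuous out-distributed algorithm with no overshoot is gain-tolerant for $\chi$;*

*(iii) $\chi$ is a generalized median and $\mathcal G$ is adapted to it.*

**PROOF.** Clearly (i) implies (ii). Theorem 2, followed by Proposition 5 for one of the fields $\operatorname{diag}(g)u$, shows that (ii) implies (iii).

Assume (iii). By Lemma 7 and reflection, it suffices to construct a continuous ascent law for $\chi=\chi_\mu$. Define
$$\alpha_i(P)^2=\max_{\emptyset\ne A\subset\mathcal N(i)}\min\Big\{\big(\min_{j\in A}p_j-p_i\big)_+,\ \operatorname{dist}(p_i,Z_i(A))\Big\}.$$
Here an empty maximum is $0$ and the distance to $\emptyset$ is $\infty$. Continuity and (A1) are immediate.

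For (A2), choose $\delta$ so that distinct finite values of $\mu$ are at least $2\delta$ apart. The set $S=\{j\mid p_j\ge s'\}$ is proper, and $\mu(S)\ge s'$ by (1). We claim that some $i\notin S$ has $A=S\cap\mathcal N(i)\ne\emptyset$ and
$$\operatorname{dist}(s,Z_i(A))\ge\min\{\delta,s'-s\}.$$
Note that every boundary point of $Z_i(A)$ is a value of $\mu$. If a value $z<\mu(S)$ of $\mu$ lies within $\delta$ of $s$, apply (G) to $S$ and $z$. This gives $\operatorname{dist}(z,Z_i(A))\ge2\delta$, and the claim follows. Otherwise apply (G) to $S$ and $s$. Each boundary point of $Z_i(A)$ is then farther than $\delta$ from $s$ or at least $\mu(S)\ge s'$, and the claim again follows. Since $\min P\le p_i\le s$,
$$\alpha_i(P)^2\ge\min\{\delta,s'-s\}-(s-\min P),$$
which gives (A2).

For (A3), let $c=\chi(P)$ be regular, $S=\{j\mid p_j>c\}$ and $T=\{j\mid p_j=c\}$. By (1), $\mu(S)<c<\mu(S\cup T)$. Adding the members of $T$ one at a time, we find $i\in T$ and $R\supset S$ with $c\in J_i(R)$. For each $A$, either $A\not\subset S$ or $c\in Z_i(A)$. Thus $\alpha_i(P)=0$. •

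We can now say exactly which functions share the network independence of max and min. By Theorem 2, only generalized medians need to be considered.

**Corollary 9 (Functions available on every network)** *For a generalized median $\chi$, the following are equivalent:*

*(i) over every strongly connected digraph, some out-distributed algorithm achieves $\chi$-consensus;*

*(ii) over every strongly connected digraph, some continuous out-distributed algorithm achieves it robustly;*

*(iii) for some agent $\ell$ and $-\infty\le a\le b\le\infty$,*
$$\chi(P)=\operatorname{med}\big(\min P,\ \operatorname{med}(a,p_\ell,b),\ \max P\big).$$

**PROOF.** By (1), (iii) says that, for nonempty proper $S$, $\mu(S)=b$ if $\ell\in S$ and $\mu(S)=a$ otherwise. For nonempty $A$, we then have $Z_\ell(A)\subset[a,\infty)$, and $Z_i(A)\subset[b,\infty)$ for $i\neq\ell$. So any $i\notin S$ that sees a member of $S$ verifies (G). Since $\mu^*$ has the same form, Theorem 8 gives (ii). Clearly (ii) implies (i).

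Assume (i). Fix a regular $c$ and let $W_c=\{S\mid\mu(S)>c\}$. Call $i$ *pivotal at $R$* if $R\notin W_c$ and $R+i\in W_c$.

Suppose first that, for some $j\ne i$, agent $i$ is pivotal both at a set containing $j$ and at a set omitting $j$. On a directed cycle with $\mathcal N(i)=\{j\}$, agent $i$ is blocked whenever $p_i$ is near $c$. By Lemma 4(ii), $\chi(P)=c$ whenever $p_i=c$. By (1), $W_c=\{S\mid i\in S\}$.

Suppose there is no such pair. For $R$ omitting $i$ and $j$, $R+i\in W_c$ then implies $R+j\in W_c$, since otherwise $i$ is pivotal at both $R$ and $R+j$. Hence $W_c=\{S\mid|S|\ge k\}$ for some $k$. Moreover $k\in\{1,n\}$, because any other $k$ yields such a pair.

The families $W_c$ decrease with $c$, and the families $\{S\mid i\in S\}$ are pairwise incomparable. So, for some $\ell$ and $a\le b$, $W_c$ consists of all nonempty sets for $c<a$, of those containing $\ell$ for $a<c<b$, and of $V$ alone for $c>b$. This is (iii). •

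### 5.2 Continuous algorithms for order statistics

The lower bounds in this section assume neither gain tolerance nor the absence of overshoot. Recall $r$ and $\kappa$ from (2).

**Theorem 10 (Order statistics)** *Let $1<k<n$. Some continuous out-distributed algorithm achieves $\chi_{(k)}$-consensus iff $\mathcal G$ is strongly $r$-robust. In that case, one achieves it robustly.*

**PROOF.** By reflection, assume $k=r$. If $\mathcal G$ is not strongly $r$-robust, there is $S\subsetneq V$ with $|S|\ge k$ such that no outside agent sees $k$ of its members. At the indicator vector of $S$, every agent is blocked. By Lemma 4(i), this is an equilibrium off the diagonal for any continuous out-distributed algorithm achieving $\chi_{(k)}$-consensus, so none exists.

Conversely, let $k'\in\{k,n-k+1\}$. For $\chi_{(k')}$, the set $Z_i(A)$ is empty when $|A|\ge k'$. If $k'\le|S|<n$, strong $r$-robustness gives $i\notin S$ seeing at least $k'$ members of $S$. So (G) holds and Theorem 8 applies. •

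**Corollary 11 (Hubs and edges)** *Let $1<k<n$, and suppose a continuous out-distributed algorithm achieves $\chi_{(k)}$-consensus.*

*(i) Some agent sees all but at most four of the others.*

*(ii) If $\mathcal G$ is undirected, it has at least $n-2\kappa+2\ge3$ hubs and at least $\binom n2-\binom\kappa2$ edges. Each bound is attained for all $n$ and $k$.*

**PROOF.** Call a nonempty $S\subsetneq V$ *hidden* if no outside agent sees all of it. By Theorem 10, a hidden set has more than $r>n/2$ members.

For (i), we use the standard random construction of dominating sets [1]. Suppose every agent misses at least five others. Select each agent independently with probability $1/3$, and then add each unselected agent that sees all selected ones. The expected size is at most $(1/3+(2/3)^6)n<n/2$. This yields a hidden set that is too small.

For (ii), suppose there are $h<n$ hubs. The complement graph on the other vertices has no isolated vertex, so it has a dominating set of size at most $(n-h)/2$ [15]. Together with the hubs, this set is hidden. Thus $(n+h)/2\ge r+1$, that is, $h\ge n-2\kappa+2$. Equality holds for the complete graph minus a matching of $\kappa-1$ edges. That graph is strongly $r$-robust because each agent misses at most one other, and the $\kappa$ agents outside an $r$-set cannot all be matched into it.

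Finally, grow a set from one vertex to $V$, using strong robustness at each step. This counts at least $\sum_{j<n}\min\{r,j\}=\binom n2-\binom\kappa2$ edges. Equality holds for $r$ hubs joined to an independent set of size $\kappa$, which is a strongly $r$-robust graph. •

For the median of an odd number of agents, the minimum number of edges is therefore exactly $3(n^2-1)/8$.

### 5.3 Discontinuous algorithms for order statistics

Suppose two agents are tied, and each moves up only if it is the lower of the two and its own view passes a test. By the mechanism of Remark 1, the pair rises exactly when both tests are passed. A tied group can thus act on information that none of its members has. We design tests that all members pass only if at least $k$ agents are above the group.

**Theorem 12 (Consensus by sliding)** *Let $d\ge1$ be an integer. Let $\mathcal G$ be obtained from the complete undirected graph by deleting vertex-disjoint complete bipartite graphs whose sides have at most $d$ vertices. If $1<k<n$ and $\kappa\ge3d-1$, then some out-distributed algorithm robustly achieves $\chi_{(k)}$-consensus.*

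**PROOF.** The hypothesis is invariant under reflection, so by Lemma 7 it suffices to construct an ascent law for $\chi_{(k)}$. Note that $k\ge3d$, $n-k\ge3d-1$ and $n\ge6d-1$.

Partition $V$ into classes $Q_l$ of size at most $d$, some possibly empty, arranged in pairs $\{l,\bar l\}$. An agent of $Q_l$ sees every other agent except those of $Q_{\bar l}$.

*Step 1: the law.* Let $S,T\subset V$ be disjoint and $i\in T\cap Q_l$. Think of $T$ as a tied group and of $S$ as the agents above it. Put
$$\rho_i(S)=|\{j\in Q_l\setminus S\mid j\le i\}|,\qquad \varphi_m(S,T)=|T\cap Q_m|-|Q_{\bar m}\setminus S|.$$
Agent $i$ *accepts* $(S,T)$ if $|S\setminus Q_{\bar l}|\ge k$, or if some $m\notin\{l,\bar l\}$ satisfies $T\cap Q_m\ne\emptyset$ and
$$|S\cup Q_{\bar l}|-\rho_i(S)+\varphi_m(S,T)\ge k.\tag{6}$$
An *extension* of $(S,T)$ is a disjoint pair $(S',T')$ with $i\in T'$, $S'\supset S$ and $S'\cup T'\supset S\cup T$. Agent $i$ *endorses* $(S,T)$ if it accepts all extensions. It then endorses all extensions too. Neither acceptance nor endorsement depends on $S\cap Q_{\bar l}$ or $T\cap Q_{\bar l}$.

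Let $\alpha_i(P)^2$ be the Lebesgue measure of the set of $c>p_i$ for which $i$ endorses
$$\big(\{j\mid p_j>c\},\ \{j\mid p_i\le p_j\le c\}\big).\tag{7}$$
The map $\alpha$ is measurable and out-distributed. A pair with $S=\emptyset$ is never accepted, since the left side of (6) is then below $2d<k$. This gives (A1).

*Step 2: verification of (A3).* Let $c_0=\chi_{(k)}(P)$, $S=\{j\mid p_j>c_0\}$ and $T=\{j\mid p_j=c_0\}$. Then $|S|<k$. Among the classes meeting $T$, choose $Q_l$ with $\varphi_l(S,T)$ largest. Let $i$ be the largest index in $T\cap Q_l$, so that $\rho_i(S)\ge|T\cap Q_l|$. For every class $Q_m$ meeting $T$, the left side of (6) is at most
$$|S|-\varphi_l(S,T)+\varphi_m(S,T)\le|S|<k.$$
Hence $i$ does not accept $(S,T)$.

Let $\|P'-P\|_\infty\le\eta$, with $2\eta$ smaller than every nonzero difference of coordinates of $P$. For $c>c_0+\eta$, the pair $(S,T)$ is an extension of the pair (7) formed from $P'$, so the latter is not endorsed. Therefore $\alpha_i(P')^2\le2\eta$, proving (A3).

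*Step 3: if $k\le|S|<n$, there is a nonempty $C\subset V\setminus S$ all of whose members endorse $(S,C)$.* Write $|S|=k+e$. If $e\ge d$, every outside agent sees $k$ members of $S$, and any singleton works. Assume $e<d$.

Let $f_l=|Q_l\setminus S|$. From each pair choose an index $l$ with $f_l\ge f_{\bar l}$. Name the chosen indices $1,\dots,q$, in nonincreasing order of $f_l-f_{\bar l}$. Here $q\ge2$, because $n>2d$. Define
$$h_l=f_l-f_{\bar l}\ \ (l\ge2),\qquad h_1=h_2,\qquad w_l=f_{\bar l}+h_l\le f_l.$$
Let $C$ consist of the $w_l$ smallest indices of $Q_l\setminus S$, for $l=1,\dots,q$. Put
$$\sigma=|C|-h_1=\sum_{l\ge1}f_{\bar l}+\sum_{l\ge2}h_l.$$
Counting $V\setminus S$ gives
$$3d-1-e\le n-k-e=f_1+f_{\bar1}+\sum_{l\ge2}(2f_{\bar l}+h_l)\le d+2\sigma.$$
As $\sigma$ is an integer, $\sigma\ge d-e\ge1$. In particular, $C\ne\emptyset$.

Fix $i\in C\cap Q_l$ and an extension $(S',T')$ of $(S,C)$. For $m\in\{1,\dots,q\}\setminus\{l\}$, let $x_m=|S'\cap C\cap Q_m|$, and let $x$ be the sum of these numbers. Then
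$$|S'\cup Q_{\bar l}|\ge k+e+f_{\bar l}+x,\qquad \rho_i(S')\le w_l,\qquad \varphi_m(S',T')\ge h_m-x_m.\tag{8}$$
So the left side of (6) for $(S',T')$ is at least $k+(x-x_m)+h_m-h_l$. Also, $T'$ meets $Q_m$ whenever $x_m<w_m$. Choose $m_0\in\{1,2\}\setminus\{l\}$, so that $h_{m_0}\ge h_l$. There are three cases.

- If $x_{m_0}<w_{m_0}$, then (6) holds with $m=m_0$.
- If $x_{m_0}=w_{m_0}$ but $x_m<w_m$ for some other $m$, then $x-x_m\ge w_{m_0}\ge h_l$. So (6) holds with this $m$.
- If $x_m=w_m$ for all $m\neq l$, then $x=|C|-w_l\ge\sigma-f_{\bar l}$. By (8), $|S'\setminus Q_{\bar l}|\ge k+e+\sigma-d\ge k$.

In each case $i$ accepts $(S',T')$, which proves the claim.

*Step 4: verification of (A2).* Given $s,s'$, the set $S=\{j\mid p_j\ge s'\}$ satisfies $k\le|S|<n$. Take $C$ from Step 3 and choose $i\in C$ with $p_i$ smallest. For every $c\in(s,s')$, the pair (7) is an extension of $(S,C)$, so $i$ endorses it. Hence $p_i\le s$ and $\alpha_i(P)^2\ge s'-s$. •

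To compare the two classes of algorithms, let $B(\mathcal G)=\min_i(n-1-|\mathcal N(i)|)$. Every agent is blind to at least $B(\mathcal G)$ others.

**Corollary 13 (Discontinuous algorithms are strictly more powerful)** *Let $1<k<n$, and consider undirected graphs over which an out-distributed algorithm achieves $\chi_{(k)}$-consensus.*

*(i) The largest possible $B(\mathcal G)$ is $0$ for continuous algorithms. For arbitrary algorithms, it lies between $\lfloor(\kappa-1)/4\rfloor$ and $\kappa-1$.*

*(ii) If $n=6d$ and $k\in\{3d,3d+1\}$, the complete graph minus three disjoint copies of $K_{d,d}$ admits an algorithm, but no continuous one. Here $B(\mathcal G)=n/6$.*

*(iii) If $\kappa\le2$, an algorithm exists iff every degree is at least $r$.*

**PROOF.** The upper bounds in (i) are Corollary 11 and Proposition 6. The complete graph attains $0$. For $\kappa\ge2$, take $d=\lfloor(\kappa+1)/3\rfloor$ and $q=\lceil n/(2d)\rceil$. Split $V$ as evenly as possible into $2q$ paired classes, and apply Theorem 12. Since $n\ge6d-1$, we have $d\ge n/(2q)\ge3d/4\ge(\kappa-1)/4$, which gives the lower bound.

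In (ii), $\kappa=3d-1$ and the graph has no hub, so Theorem 12 and Corollary 11 apply.

In (iii), necessity is Proposition 6. For $\kappa=1$, the degree condition makes the graph complete. For $\kappa=2$, it makes the complement a matching, and Theorem 12 applies with $d=1$. •

For example, the median of five agents can be reached over a four-cycle with one added hub, but only by a discontinuous algorithm.

## 6 Conclusions

For scalar memoryless agents, continuous algorithms that tolerate unknown gains can compute only generalized medians. We have characterized the digraphs that support each of them without overshoot, and the digraphs that support continuous algorithms for each intermediate order statistic. Sliding modes pool the views of tied agents and remove the need for hubs.

Three questions remain open: the exact graph condition for discontinuous algorithms, the best blind fraction for the median between $1/6$ and $1/2$, and the graph condition for arbitrary generalized medians when overshoot is allowed.
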